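\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\trans{^{\rm T}}
\def\tr{\operatorname{tr}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{How Many Latent Functional Responses?\\ A Sharp Threshold for Bayesian Rank Selection in Nested Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested reduced-rank regression explains $d$ response curves by a smaller number of latent curves, chosen by BIC after truncating a basis expansion. We ask which number the marginal likelihood chooses when the response basis is not truncated, the loadings have independent normal priors, and the latent coefficient curves have Gaussian process priors. The answer has a sharp threshold. If the true number is at most $3d/4$, the posterior finds it for every square-integrable regression surface. If it lies strictly between $3d/4$ and $d$, the posterior can concentrate on $d$, although the surface is estimated consistently. With the periodic squared exponential kernel this happens for every centered spline surface. The fraction becomes $2/3$ without the local low-rank structure, and $1/2$ in the intrinsic coregionalization model. For priors of finite smoothness and surfaces rougher than the prior, we determine the log Bayes factor up to $O_p(1)$. It is an explicit multiple of $\log n$, and the implied penalty on a superfluous latent response can be negative. Orthonormal response loadings restore consistency at every rank.
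\end{abstract}

\section{Introduction}

When several curves are recorded on each subject, their dependence on the predictors often runs through a few linear combinations of them. The number of such combinations is part of the scientific conclusion. For example, if seven daily electricity demand profiles respond to temperature through five latent profiles, then two contrasts between the days are unrelated to temperature.

The nested reduced-rank regression (NRRR) of \citet{liu} formalizes this idea. It relates $d$ response curves to $p$ predictor curves by
\begin{equation}\label{eq:fun}
y(t)=\int C(s,t)x(s)\,ds+\epsilon(t),\qquad C(s,t)=U\,A(t)B(s)\trans V\trans .
\end{equation}
The loadings $U\in\R^{d\times r_y}$ and $V\in\R^{p\times r_x}$ define $r_y$ latent responses and $r_x$ latent predictors. The matrices $A(t)$ and $B(s)$ have $r$ columns, where $r$ is the local rank. \citet{liu} truncate the basis expansions and select the ranks by the BIC of \citet{schwarz}. BIC is a substitute for the marginal likelihood, and its penalty here grows with the truncation level. This suggests a question. \emph{If the response curves are left untruncated, how many latent responses does the marginal likelihood itself select?}

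In finite dimensions, marginal likelihoods of low-rank models are well understood. \citet{aw} computed their asymptotics for reduced-rank regression, where an overfitted rank loses to the true rank by a power of $n$. \citet{dp} turned such expansions into a selection criterion. Extensions to longer matrix products are given by \citet{aoyagi}, \citet{lr} and \citet{tian}. In sparse high-dimensional factor models, \citet{gz} and \citet{ok} proved that suitable priors recover the number of factors. For curves, linear mixtures of latent Gaussian processes are standard \citep{teh,alvarez}, and \citet{kc} developed Bayesian rank selection for functional factor models. The general theory of nonparametric Bayes factors \citep{glv} distinguishes models through their prior concentration and contraction rates. That is too coarse for our question, since the true and the overfitted model will turn out to differ only by a power of $n$. To our knowledge, the order of this Bayes factor has not been determined for any latent Gaussian process model.

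We determine it for NRRR and two of its special cases. Let $\rho$ be the true number of latent responses, and let $L\in\{1,2,3\}$ be the number of loading matrices with normal priors. The posterior recovers $\rho$ for every surface when
\[
\rho\le \frac{L}{L+1}\,d,
\]
and for sufficiently smooth priors this condition is also necessary when $\rho<d$. Beyond it, the posterior can reject all dimension reduction with probability tending to one.

One ingredient of this behavior is known: the marginal likelihood inflates the scale of a Gaussian prior that is smoother than the truth \citep{svz,rs}. We show that this inflation rewards additional latent responses, and we compute when the reward exceeds their cost. Inconsistency for a number of components is also known in mixture models, under Dirichlet process priors \citep{mh} or misspecification \citep{ccb}. Here there are finitely many candidate ranks, and the truth lies in the support of the prior at its own rank.

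Section \ref{sec:model} sets up the model and the priors. Section \ref{sec:theory} gives the threshold, the Bayes factor asymptotics and a remedy. Section \ref{sec:ade} evaluates the formulas at the dimensions of the electricity example, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Bayesian Nested Reduced-Rank Regression}\label{sec:model}

\subsection{Model Formulation}

Represent the surface in $s$ by a fixed number $J_x$ of basis functions, and let $X$ be the $n\times m$ matrix of integrated predictors, where $m=pJ_x$. Expand the responses in a complete orthonormal basis $\psi_1,\psi_2,\ldots$, and collect their $j$th coefficients in the $n\times d$ matrix $Y_j$. The data satisfy
\begin{equation}\label{eq:model}
Y_j=XC_{0j}+E_j,\quad j=1,2,\ldots,\qquad 0<\sum_j\|C_{0j}\|_F^2<\infty .
\end{equation}
This is the regression model of \citet{liu} with $J_y=\infty$. The dimensions $d$, $p$, $J_x$ and the true surface $C_0=(C_{0j})$ are fixed as $n\to\infty$.

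Let $\mathcal U_0\subseteq\R^d$ be the span of the rows of all the $C_{0j}$. The true number of latent responses is $\rho=\dim\mathcal U_0$. The true local rank $r^0$ is the dimension of the span of their columns. The true number of latent predictors $r_x^0$ is the least dimension of a subspace $\mathcal V\subseteq\R^p$ such that these columns lie in $\R^{J_x}\otimes\mathcal V$.

\subsection{Priors and Rank Selection}

Given the ranks, write $C_j=RA_j\trans U\trans$ with $U\in\R^{d\times r_y}$ and
\begin{equation}\label{eq:R}
R=\begin{cases}
I_m, & L=1\quad\text{(responses reduced)},\\
I_{J_x}\otimes V, & L=2\quad\text{(responses and predictors reduced)},\\
(I_{J_x}\otimes V)B, & L=3\quad\text{(full nested structure)}.
\end{cases}
\end{equation}
Here $V\in\R^{p\times r_x}$, $B\in\R^{J_xr_x\times r}$, and $A_j$ has conformable size. All entries are independent under the prior. Those of $U$, $V$ and $B$ are $N(0,1)$, and those of $A_j$ are $N(0,\kappa_j)$. Thus the entries of $A(t)=\sum_jA_j\psi_j(t)$ are independent Gaussian processes with kernel $\sum_j\kappa_j\psi_j(t)\psi_j(t')$. When $L=1$ and $X$ is a column of ones, this is the intrinsic coregionalization model \citep{alvarez} with normal loadings.

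Give fixed positive prior probability to every combination of $r_y\in\{1,\ldots,d\}$, $r_x\in\{1,\ldots,p\}$ and $r\in\{1,\ldots,m\}$. Ranks that do not occur in \eqref{eq:R} are ignored throughout. A model is \emph{adequate} if $r_y\ge\rho$, $r_x\ge r_x^0$ and $r\ge r^0$. For given $(r_x,r)$, let $M_k$ be the marginal likelihood of the model with $r_y=k$. We say that the posterior \emph{selects} $k$ if
\[
\Pi(r_y=k\mid Y)\to1\quad\text{in probability under \eqref{eq:model}},
\]
where the other ranks are summed out.

\section{Theoretical Analysis}\label{sec:theory}

The following conditions are in force for all results.

\begin{assumption}\label{as1}
The design is deterministic, and $X\trans X/n$ converges to a positive-definite matrix. The entries of the $E_j$ are independent $N(0,1)$ variables.
\end{assumption}

\begin{assumption}\label{as2}
The prior variances satisfy $\kappa_1\ge\kappa_2\ge\cdots>0$ and $\sum_{i\ge j}\kappa_i\lesssim j\kappa_j$.
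\end{assumption}

A known error variance other than one is absorbed by rescaling. We say that the prior has \emph{smoothness} $\alpha\in(0,\infty)$ if $\kappa_j\asymp j^{-1-2\alpha}$, as for a Mat\'ern kernel of order $\alpha$. It has smoothness $\alpha=\infty$ if $\kappa_j$ decays faster than every power of $j$ and $\log\kappa_{j+1}/\log\kappa_j\to1$.

Inadequate models are exponentially unlikely, and the posterior for the surface is always consistent (Lemma \ref{lem:mode}). In particular, the posterior selects $d$ when $\rho=d$. We therefore assume $1\le\rho<d$.

\begin{theorem}[Sharp threshold]\label{thm1}
(a) If $\rho\le Ld/(L+1)$, the posterior selects $\rho$ for every surface with $\rho$ latent responses.

(b) Let the prior have smoothness $\alpha\in(0,\infty]$. The posterior selects $\rho$ for every such surface if and only if
\begin{equation}\label{eq:thr}
\rho\le\Big\{L-1+\max\Big(1,\frac{L}{2\alpha}\Big)\Big\}(d-\rho).
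\end{equation}
If \eqref{eq:thr} fails, there is a surface with $\rho$ latent responses for which the posterior selects $d$.
\end{theorem}

For $\alpha\ge L/2$, condition \eqref{eq:thr} is exactly $\rho\le Ld/(L+1)$. The three priors then have thresholds $d/2$, $2d/3$ and $3d/4$. Part (a) requires no smoothness of the surface. The next two theorems describe which surfaces cause failure, and how quickly the evidence accumulates.

\begin{theorem}[Priors of finite smoothness]\label{thm2}
Let the prior have smoothness $\alpha<\infty$.

(a) If $\sum_{j>J}\|C_{0j}\|_F^2\lesssim J^{-2\alpha}$, the posterior selects $\rho$.

(b) Let $0<\beta<\alpha$, and suppose $\sum_{j>J}\|C_{0j}a\|^2\asymp J^{-2\beta}$ uniformly over $J\ge1$ and unit vectors $a\in\mathcal U_0$. Define
\begin{equation}\label{eq:lambda}
\begin{split}
\gamma&=\min\Big\{\frac{1+2\alpha-2\beta}{1+2\alpha+2L\beta},\ \frac{2(\alpha-\beta)}{L(1+2\beta)}\Big\},\\
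\lambda&=\{1+(L-1)\gamma\}(d-\rho)-\gamma\rho .
\end{split}
\end{equation}
For all $r_x\ge r_x^0$, $r\ge r^0$ and $\rho<k\le d$,
\begin{equation}\label{eq:bf}
-2\log(M_k/M_\rho)=(k-\rho)\,\lambda\log n+O_p(1).
\end{equation}
Hence the posterior selects $\rho$ if $\lambda>0$ and selects $d$ if $\lambda<0$. If $\lambda=0$, the posterior probability of each of $\rho,\ldots,d$ is bounded away from zero in probability.
\end{theorem}

Expansion \eqref{eq:bf} has the form and the accuracy of BIC, with $\lambda$ as the charge for each superfluous latent response. That response adds infinitely many parameters, yet its charge is finite and can be negative. The charge does not depend on the design, on $p$ or $J_x$, or on overfitting of the other two ranks.

\begin{theorem}[Infinitely smooth priors]\label{thm3}
Let the prior have smoothness $\infty$. Suppose there is an integer $K_0$ such that, for all large $J$ and all $x\in\R^m$ and $u\in\R^d$,
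\begin{equation}\label{eq:rough}
\sum_{j=J+1}^{J+K_0}(x\trans C_{0j}u)^2\ge J^{-K_0}\sum_{j\ge1}(x\trans C_{0j}u)^2 .
\end{equation}
For all $r_x\ge r_x^0$, $r\ge r^0$ and $\rho<k\le d$,
\[
-2\log(M_k/M_\rho)=(k-\rho)\{L(d-\rho)-\rho\}\log n+o_p(\log n).
\]
\end{theorem}

This is the charge in \eqref{eq:lambda} with $\gamma=1$. Condition \eqref{eq:rough} says that the coefficients decay at most polynomially and have no long gaps. It allows the surface any finite number of derivatives.

\begin{corollary}[Splines]\label{cor}
On $[0,1]$, use the periodic squared exponential kernel $\exp[z\{\cos2\pi(t-t')-1\}]$ with any fixed $z>0$. Suppose the entries of $\sum_jC_{0j}\psi_j(t)$ are piecewise polynomials with integral zero. The posterior selects $\rho$ if $\rho\le Ld/(L+1)$, and it selects $d$ otherwise.
\end{corollary}

We outline where the threshold comes from. Let the columns of $U_0$ be an orthonormal basis of $\mathcal U_0$. The main step, Lemma \ref{lem:comp}, compares $M_k/M_\rho$ with $g^{(k-\rho)/2}$ at posterior-typical values of
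\begin{equation}\label{eq:g}
g=\frac{\det(U_0\trans UU\trans U_0)}{(1+n\|R\|^2)^{d-\rho}} .
\end{equation}
The denominator is the usual Occam factor: an extra latent response must be almost absent from the $d-\rho$ directions that contain only noise. The numerator comes from a ratio of Wishart densities: large loadings are more probable when $U$ has more columns. To fit a rough surface with a smooth prior, the posterior enlarges all $L$ loading matrices to a common squared size $w$. Then
\[
g\asymp w^{\rho}(nw^{L-1})^{-(d-\rho)}.
\]
One always has $w=o(n)$, but $w$ can be as large as $n^{1-o(1)}$. In that case $g$ diverges as soon as $\rho>L(d-\rho)$.

The argument suggests preventing $U$ from carrying the scale.

\begin{theorem}[Orthonormal loadings]\label{thm4}
Replace the prior on $U$ by the uniform distribution on $\{U:U\trans U=I_{r_y}\}$, and keep the other priors. For every surface the posterior selects $\rho$. Moreover, $\log(M_k/M_\rho)/\log n\to-\infty$ in probability for all $r_x\ge r_x^0$, $r\ge r^0$ and $k>\rho$.
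\end{theorem}

The constraint $U\trans U=I$ is the normalization used by \citet{liu}. It does not change the set of surfaces or the least squares fit. For the marginal likelihood, it can decide whether the selected rank is correct.

\section{Illustration with the Adelaide Dimensions}\label{sec:ade}

The electricity analysis of \citet{liu} has $d=7$, uses 30 basis functions, and selects $r_y=5$ and $r=4$. At these dimensions, their parameter count charges 114 for passing from six latent responses to seven. Table \ref{tab} gives the asymptotic charge made by the marginal likelihood. The left panel uses a Mat\'ern-$5/2$ prior and $\beta=1/2$, the regularity of a curve with a jump. The right panel is the setting of Corollary \ref{cor}.

\begin{table}[ht]
\centering
\caption{The charge $\lambda$ per superfluous latent response when $d=7$. A negative entry means that the posterior selects $r_y=7$.}\label{tab}
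\medskip
\begin{tabular}{c|cccc|cccc}
\hline
 &\multicolumn{4}{c|}{$\alpha=5/2,\ \beta=1/2$}&\multicolumn{4}{c}{$\alpha=\infty$}\\
$\rho$&3&4&5&6&3&4&5&6\\\hline
$L=1$&$13/7$&$1/7$&$-11/7$&$-23/7$&$1$&$-1$&$-3$&$-5$\\
$L=2$&$37/8$&$19/8$&$1/8$&$-17/8$&$5$&$2$&$-1$&$-4$\\
$L=3$&$61/9$&$37/9$&$13/9$&$-11/9$&$9$&$5$&$1$&$-3$\\\hline
\end{tabular}
\end{table}

The thresholds fall within the range of ranks that matter in this application. For a spline surface with five latent responses and the squared exponential kernel, the fully nested prior recovers the rank and the two simpler priors do not. With six latent responses all three fail. The table evaluates our formulas and is not a reanalysis of the data.

\section{Discussion}\label{sec:disc}

A normal prior on the loadings also acts as a prior on the amplitude of the latent processes, and this implied prior depends on the rank. When the kernel is too smooth, evidence for a larger amplitude is counted as evidence for a larger rank. Theorems \ref{thm1}--\ref{thm3} measure this effect, and Theorem \ref{thm4} removes it.

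Our results concern the number of latent responses. When $L=2$ and $X\trans X=nI$, transposing each $p\times d$ block of coefficients exchanges the roles of $U$ and $V$. Theorems \ref{thm1}--\ref{thm3} then also hold for the number of latent predictors, with $p$ in place of $d$. We have not settled the selection of $r_x$ for correlated designs, or that of the local rank. We also keep the predictor basis and the kernel fixed, and we assume isotropic errors. Finally, the statements are asymptotic and do not say at what sample size the failure becomes visible.

\section*{Appendix}
\subsection*{A: Proofs of Main Theoretical Results}

\subsubsection*{Parameterization}

Positive constants $c$ and $K$ may change from line to line. They do not depend on $n$ or on the loadings. For matrices, $\|\cdot\|$ is the operator norm. Write $q=d-\rho$, and let $\E_0$ be expectation under \eqref{eq:model}. The prior and the errors are invariant under rotations of the responses, so we take $\mathcal U_0$ to be spanned by the first $\rho$ coordinate vectors.

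Put $N=(X\trans X)^{1/2}$ and $\mu_j=NC_j$. The statistics
\[
T_j=N^{-1}X\trans Y_j=\mu_{0j}+Z_j
\]
are sufficient, and the $Z_j$ have independent $N(0,1)$ entries. In quadratic forms on $\R^{md}$ we identify these $m\times d$ matrices with their vectorizations. The likelihood relative to pure noise is $\ell(\mu)=\exp(\langle T,\mu\rangle-\|\mu\|^2/2)$, with the $\ell^2$ inner product and norm. Write $\ell_0=\ell(\mu_0)$.

Let $\theta$ be the vector of all entries of the $L$ loading matrices. Given $\theta$, the $\mu_j$ are independent $N(0,\kappa_jS)$ under the prior, where
\[
S=S(\theta)=UU\trans\otimes\Omega,\qquad \Omega=NRR\trans N .
\]
Note that
\[
\|S\|\asymp n\|U\|^2\|R\|^2,\qquad \|U\|\le\|\theta\|,\qquad \|R\|\le\|\theta\|^{L-1}.
\]
For any positive-semidefinite $S$, let $H_j=h(\kappa_jS)$ with $h(x)=x/(1+x)$, and define
\[
D=\sum_j\log\det(I+\kappa_jS),\quad
b=\sum_j\mu_{0j}\trans(I-H_j)\mu_{0j},\quad
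Q=\sum_jZ_j\trans H_jZ_j .
\]
Integrating out the $A_j$ gives the likelihood $f(S)$, where
\begin{align}
2\log f(S)&=\sum_jT_j\trans H_jT_j-D,\label{eq:f}\\
2\log\{f(S)/\ell_0\}&=Q-D-b-2\sum_jZ_j\trans(I-H_j)\mu_{0j}.\label{eq:f0}
\end{align}
The marginal likelihood $M_k$ is the prior mean of $f(S(\theta))$. Finally, put
\begin{gather*}
\delta(\tau)=\sum_j\log(1+\kappa_j\tau),\qquad
\omega(\tau)=\sum_j\frac{\|C_{0j}\|_F^2}{1+\kappa_j\tau},\\
\zeta_n=\log n+\min_{w\ge1}\{w+\delta(nw^L)+n\omega(nw^L)\}.
\end{gather*}
Then $\delta(\|S\|)\le D\le md\,\delta(\|S\|)$. Taking $w=1$ and using dominated convergence shows that $\zeta_n=o(n)$.

\subsubsection*{Three Lemmas}

\begin{lemma}\label{lem:unif}
With probability tending to one, $\log f$ is $Kn^2$-Lipschitz in $S$, and every $S\succeq0$ with $\|S\|\le n^5$ satisfies
\begin{gather}
Q\le(1-c)D+K\log n,\label{eq:Q}\\
-(b+D)-K\log n\le\log\{f(S)/\ell_0\}\le-c(b+D)+K\log n.\label{eq:two}
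\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta=D-\sum_j\tr H_j$. Since $\log(1+x)\ge h(x)+h(x)^2/2$, we have $\sum_j\tr H_j^2\le2\Delta$.

We also have $D\le K(\Delta+1)$. Indeed, let $\tau$ be an eigenvalue of $S$, and let $J$ be the number of $j$ with $\kappa_j\tau\ge1$. For $x\ge1$ we have $\log(1+x)-h(x)\ge\frac14\log(1+x)$. The terms with $j\le J$ therefore contribute at most $4\Delta$ to $D$, and $J\le K\Delta$. The remaining terms contribute at most $\tau\sum_{j>J}\kappa_j\le K(J+1)$, by Assumption \ref{as2}.

Lemma 1 of \citet{lm} states that, for $a_i\ge0$ and independent standard normal $\xi_i$,
\[
\mathbb P\Big\{\sum_ia_i(\xi_i^2-1)>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big\}\le e^{-x}.
\]
It extends to summable sequences by taking limits. The last sum in \eqref{eq:f0} is centered normal with variance at most $b$. Thus, for fixed $S$, with probability at least $1-3e^{-x}$,
\[
Q\le D-\Delta+2\sqrt{2\Delta x}+2x\le D-\frac{\Delta}{2}+6x,\qquad
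\Big|\sum_jZ_j\trans(I-H_j)\mu_{0j}\Big|\le \frac b4+2x .
\]
Take $x$ to be a large multiple of $\log n$. A union bound gives these inequalities on an $n^{-2}$-net of $\{S\succeq0:\|S\|\le n^5\}$, since the net has polynomial size.

Now $\|H_j(S)-H_j(S')\|\le\kappa_j\|S-S'\|$ and $\sum_j\kappa_j(\|Z_j\|_F^2+\|\mu_{0j}\|_F^2)=O_p(n)$. Also, $D$ is $K$-Lipschitz. Every term of \eqref{eq:f0} is therefore $n^2$-Lipschitz with probability tending to one. The inequalities extend from the net with an additive constant, and the lemma follows.
\end{proof}

Up to a constant, the log posterior density of $\theta$ in a given model is
\[
\Lambda(\theta)=\log f(S(\theta))-\|\theta\|^2/2 .
\]
Let $\Lambda^*$ be its maximum over $\|\theta\|^2\le n$. For a sufficiently large constant $K_1$, put
\[
\Theta_n=\{\theta:\|\theta\|^2\le n,\ \Lambda(\theta)\ge\Lambda^*-K_1\log n\}.
\]

\begin{lemma}\label{lem:mode}
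The following hold with probability tending to one. An inadequate model has $M_k\le\ell_0e^{-cn}$. An adequate model has
\[
\log M_k=\Lambda^*+O(\log n)\ge\log\ell_0-K\zeta_n .
\]
In an adequate model, the posterior probabilities of $\Theta_n$ and of $\{\|\mu-\mu_0\|^2\le\varepsilon n\}$ tend to one, for each $\varepsilon>0$. Moreover, every $\theta\in\Theta_n$ satisfies
\begin{align}
\|\theta\|^2+b+D&\le K\zeta_n,\label{eq:m1}\\
\|\theta\|^2&\le K(\|U\|\|R\|)^{2/L}+K\log n,\label{eq:m2}\\
\|S\|&\ge n^{1/4}.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Since $\E_0\{f(S)/\ell_0\}=1$, Markov's inequality shows that $\{\|\theta\|^2>n\}$ contributes at most $\ell_0e^{-n/4}$ to $M_k$, with probability tending to one. On $\{\|\theta\|^2\le2n\}$ we have $\|S\|\le n^5$, so Lemma \ref{lem:unif} applies.

The sequences whose three ranks are bounded by given numbers form a closed subset of $\ell^2$. An inadequate model is therefore at positive distance from $C_0$. Since $b$ is at least the sum of the squared distances from the $\mu_{0j}$ to the range of $S$, we get $b\ge cn$ for all $\theta$. Then \eqref{eq:two} gives the first claim.

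Consider now an adequate model. There is a fixed $\theta_0$ whose $U$ spans $\mathcal U_0$ and whose $R$ has all columns of the $C_{0j}$ in its range. Let $w$ attain the minimum in $\zeta_n$. The range of $S(\sqrt w\theta_0)$ contains every $\mu_{0j}$, and its nonzero eigenvalues are of order $nw^L$. At this point $b\lesssim n\omega(nw^L)$ and $D\lesssim\delta(nw^L)$. Since $w=o(n)$, \eqref{eq:two} gives $\Lambda^*\ge\log\ell_0-K\zeta_n$.

The ball $\{\|\theta\|^2\le 2n\}$ has volume at most $n^K$, and $\Lambda$ is $n^K$-Lipschitz on it. Hence $\log M_k=\Lambda^*+O(\log n)$, and the posterior probability of $\Theta_n$ tends to one if $K_1$ is large. The upper bound in \eqref{eq:two} gives \eqref{eq:m1}. Given $\theta$ and the data, $\mu_j$ is $N(H_jT_j,H_j)$. On $\Theta_n$, therefore,
\[
\E(\|\mu-\mu_0\|^2\mid\theta,Y)\le2b+2Q+D\le K\zeta_n=o(n),
\]
which proves the claim about $\mu$.

For \eqref{eq:m2}, we find $\theta'$ with $S(\theta')=S(\theta)$ and $\|\theta'\|^2\le K(\|U\|\|R\|)^{2/L}$. This is immediate for $L=1$, or if $S=0$. For $L=2$, rescale $U$ and $V$ to equal norm. For $L=3$, let $B_1,\ldots,B_{J_x}$ be the blocks of $B$. Then $R$ is a rearrangement of $V(B_1,\ldots,B_{J_x})$. Splitting the singular values of this product evenly gives a new factorization with $\|V\|_F^2=\|B\|_F^2\le K\|R\|$. Now rescale the three factors to equal Frobenius norm. In every case $\|\theta'\|^2\le K\|\theta\|^2\le n$. Thus $\Lambda(\theta')\le\Lambda(\theta)+K_1\log n$, which is \eqref{eq:m2}.

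For \eqref{eq:m3}, suppose $\theta\in\Theta_n$ and $\|S\|<n^{1/4}$. Then $\|\theta\|^2\le K\log n$ by \eqref{eq:m2}. Since $\log\ell_0=\|\mu_0\|^2/2+O_p(\sqrt n)$, we have $\log f(S)\ge cn$, and so $\sum_jT_j\trans H_jT_j\ge cn$. Doubling $\theta$ multiplies $S$ by $a=4^L$, and
\[
h(ax)-h(x)\ge\frac{h(x)}{2(1+x)}\qquad(a\ge2,\ x\ge0).
\]
Also $D(aS)\le K\|S\|$. By \eqref{eq:f},
\[
\Lambda(2\theta)-\Lambda(\theta)\ge cn^{3/4}-Kn^{1/4}-K\log n .
\]
This contradicts $\theta\in\Theta_n$.
\end{proof}

Lemma \ref{lem:mode} locates the posterior, but its $O(\log n)$ error is as large as the log Bayes factor we seek. The next lemma compares two ranks directly. Its upper bound adapts the testing argument of \citet{schwartz}. Write $\Pi_k$ for the posterior given $r_y=k$ and $(r_x,r)$.

\begin{lemma}\label{lem:comp}
Let $r_x\ge r_x^0$, $r\ge r^0$ and $\nu=k-\rho\ge1$. Let $g$ be as in \eqref{eq:g}, and let $g_n>0$ be deterministic.

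(a) If $\Pi_\rho(g\ge g_n\mid Y)\to1$ in probability, then $M_k/M_\rho\ge cg_n^{\nu/2}$ with probability tending to one.

(b) If $\Pi_k(g\le g_n\mid Y)\to1$ in probability, then $M_k/M_\rho=O_p(g_n^{\nu/2})$.
\end{lemma}

\begin{proof}
Let $W=U_0\trans UU\trans U_0$. Both $g$ and the conditional law of $\mu$ depend on $U$ only through $UU\trans$. Multiplying $U$ on the right by an orthogonal matrix determined by its first $\rho$ rows, we may replace it by
\[
\begin{pmatrix}W^{1/2}&0\\ U_2&F\end{pmatrix},\qquad U_2\in\R^{q\times\rho},\quad F\in\R^{q\times\nu}.
\]
Here $W$, $U_2$ and $F$ are independent, and $U_2$ and $F$ have independent standard normal entries. The matrix $W$ has the Wishart density proportional to $(\det W)^{(k-\rho-1)/2}e^{-\tr W/2}$ \citep[Theorem 3.2.1]{muirhead}. For $k=\rho$ the same holds with $F$ absent. Thus the prior at rank $k$ is obtained from the prior at rank $\rho$ by adjoining $F$ and $\nu$ further latent responses, and reweighting by a constant multiple of $(\det W)^{\nu/2}$. Let $\E$ denote prior expectation before this reweighting.

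(a) Adjoining $F$ adds to $S$ a matrix $S'\succeq0$ with $\tr S'\le Kn\|R\|^2\|F\|_F^2$. Since $h$ is operator monotone and $\log\det$ is concave, \eqref{eq:f} gives
\[
f(S+S')\ge f(S)\exp\Big(-\frac12\tr S'\sum_j\kappa_j\Big).
\]
The mean of the last factor over $F$ is at least $c(1+n\|R\|^2)^{-q\nu/2}$. Hence $M_k\ge c\,\E\{f(S)g^{\nu/2}\}$. In other words, $M_k/M_\rho$ is at least $c$ times the mean of $g^{\nu/2}$ under $\Pi_\rho(\cdot\mid Y)$. This proves (a).

(b) Split $T_j$ and $\mu_j$ into their first $\rho$ and last $q$ columns. The likelihood factors as $\ell=\ell_1\ell_2$. Under the truth, $T^{(2)}$ is pure noise and is independent of $T^{(1)}$. Write $NRA_j\trans=(G_j,G_j')$, with $\rho$ and $\nu$ columns. Then
\[
\mu_j^{(1)}=G_jW^{1/2},\qquad \mu_j^{(2)}=G_jU_2\trans+G_j'F\trans .
\]
Choose $J_0$ so that the rows of $C_{01},\ldots,C_{0J_0}$ span $\mathcal U_0$. Put $\Xi=\sum_jG_j\trans G_j$ and $\Xi_0=\sum_{j\le J_0}G_j\trans G_j$. If $\|\mu-\mu_0\|^2\le\varepsilon n$ with $\varepsilon$ small, then
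\[
W^{1/2}\Xi_0W^{1/2}\succeq cnI,\qquad W^{1/2}\Xi W^{1/2}\preceq KnI .
\]
By Lemma \ref{lem:mode} and the hypothesis, the event $\mathcal G=\{g\le g_n,\ \Xi\preceq K\Xi_0\}$ has $\Pi_k$-probability tending to one. With probability tending to one, therefore,
\[
M_k\le K\widetilde M,\qquad \widetilde M=\E\{(\det W)^{\nu/2}\ell_1\ell_21_{\mathcal G}\}.
\]
Neither $\mathcal G$ nor $\ell_1$ involves $U_2$, $F$ or the $G_j'$.

We use the following Gaussian integral. If $\xi\sim N(0,\Sigma)$, $t>0$ and $v$ is fixed, then
\begin{equation}\label{eq:gauss}
\E e^{-t\|v+\xi\|^2/2}=\det(I+t\Sigma)^{-1/2}\exp\{-t\,v\trans(I+t\Sigma)^{-1}v/2\}.
\end{equation}
Let $J_1=J_0+q\nu+1$ and $\chi=\exp(-\frac12\sum_{j\le J_1}\|T_j^{(2)}\|_F^2)$. The law of $\chi$ does not depend on $n$, so $1/\chi=O_p(1)$. Multiplication by $\ell_2$ shifts the mean of $T^{(2)}$ to $\mu^{(2)}$. Hence \eqref{eq:gauss} gives
\[
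\E_0(\chi\ell_2)\le\exp\Big(-\frac14\sum_{j\le J_1}\|G_jU_2\trans+G_j'F\trans\|_F^2\Big).
\]
We integrate this bound in three steps, using \eqref{eq:gauss} without its exponential factor in the first two.

First integrate the $G_j'$ with $J_0<j\le J_1$. Given the other variables, the matrices $G_j'F\trans$ are independent with covariance $\kappa_jFF\trans\otimes\Omega$. These terms contribute at most
\[
(1+cn\|R\|^2\|F\|_F^2)^{-(q\nu+1)/2}.
\]
Next integrate $U_2$ in the terms with $j\le J_0$. They contribute at most $\det(I+\Xi_0/2)^{-q/2}$, which on $\mathcal G$ is at most $K\det(I+\Xi)^{-q/2}$. Last, integrate the displayed factor over $F\in\R^{q\nu}$. It is at most one, and $(1+\|x\|^2)^{-(q\nu+1)/2}$ is integrable on $\R^{q\nu}$, so the result is at most $K(1+n\|R\|^2)^{-q\nu/2}$.

Combining the three steps,
\[
\E_0(\chi\widetilde M\mid T^{(1)})\le Kg_n^{\nu/2}M^\circ,\qquad M^\circ=\E\{\ell_1\det(I+\Xi)^{-q/2}\}.
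\]
The quantity $M^\circ$ depends only on $T^{(1)}$. The conditional Markov inequality gives $\widetilde M/M^\circ=O_p(g_n^{\nu/2})$.

It remains to show that $M_\rho\ge M^\circ$. At rank $\rho$, $\log\ell_2$ is a linear function of $U_2$ minus $\frac12\tr(U_2\Xi U_2\trans)$. By the symmetry $U_2\mapsto-U_2$, deleting the linear term can only decrease the mean of $\ell_2$ over $U_2$. What remains has mean $\det(I+\Xi)^{-q/2}$.
\end{proof}

We record two bounds for $\theta\in\Theta_n$ in an adequate model, writing $w=\|\theta\|^2$. Since $\det W\le w^\rho$ and $n\|R\|^2\gtrsim\|S\|/w$, inequality \eqref{eq:m3} gives
\begin{equation}\label{eq:small}
g\lesssim w^dn^{-q/4}.
\end{equation}
If $w\ge K_2\log n$ for a sufficiently large constant $K_2$, then \eqref{eq:m2} gives $\|U\|^2\|R\|^2\gtrsim w^L$. In that case
\begin{equation}\label{eq:large}
\|S\|\asymp nw^L,\qquad \|R\|^2\asymp w^{L-1},\qquad g\lesssim w^{\rho-(L-1)q}n^{-q}.
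\end{equation}
Below we work on the event of Lemmas \ref{lem:unif} and \ref{lem:mode}, and all order terms are deterministic and uniform over $\Theta_n$. Inadequate models are negligible and there are finitely many models. The statements about selection therefore follow from those about $M_k/M_\rho$ for each $r_x\ge r_x^0$ and $r\ge r^0$.

\subsubsection*{Proof of Theorem \ref{thm1}}

\begin{proof}
Put $\gamma_*=1$ in part (a), and $\gamma_*=\min(1,2\alpha/L)$ in part (b). In both parts the condition on $\rho$ reads
\[
\rho-(L-1)q\le q/\gamma_* .
\]
Suppose it holds, and let $\theta\in\Theta_n$. If $w<K_2\log n$, then $g=o(1)$ by \eqref{eq:small}. Otherwise \eqref{eq:large} applies. By \eqref{eq:m1}, $w=o(n)$. If the prior has smoothness $\alpha<\infty$, then $\delta(\tau)\asymp\tau^{1/(1+2\alpha)}$ for $\tau\ge1$, and \eqref{eq:m1} also gives $(nw^L)^{1/(1+2\alpha)}=o(n)$. Thus $w=o(n^{\gamma_*})$ in every case, and
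\[
g\lesssim(w^{1/\gamma_*}/n)^q=o(1).
\]
Lemma \ref{lem:comp}(b) gives $M_k/M_\rho\to0$ in probability for all $k>\rho$. This proves sufficiency.

For necessity we use Theorems \ref{thm2} and \ref{thm3}, whose proofs do not rely on this one. Let $C_{0j}=j^{-\beta-1/2}x_0e_{i(j)}\trans$, where $x_0\ne0$ is fixed and $e_{i(j)}$ runs cyclically through the first $\rho$ coordinate vectors of $\R^d$. This surface has $\rho$ latent responses. It satisfies both \eqref{eq:rough} and the tail condition of Theorem \ref{thm2}(b). Suppose \eqref{eq:thr} fails. If $\alpha=\infty$, then $Lq-\rho<0$, and the posterior selects $d$ by Theorem \ref{thm3}. If $\alpha<\infty$, then $\gamma\to\gamma_*$ as $\beta\downarrow0$. So $\lambda<0$ for small $\beta$, and the posterior selects $d$ by Theorem \ref{thm2}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm2}}

\begin{proof}
Suppose $\sum_{j>J}\|C_{0j}\|_F^2\lesssim J^{-2\beta}$ with $0<\beta\le\alpha$. Summing over dyadic blocks gives, for $\tau\ge1$,
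\[
\delta(\tau)\asymp\tau^{1/(1+2\alpha)},\qquad\omega(\tau)\lesssim\tau^{-2\beta/(1+2\alpha)}.
\]

(a) Here $\beta=\alpha$. Taking $w=1$ in the definition of $\zeta_n$ gives $\zeta_n\lesssim n^{1/(1+2\alpha)}$. On $\Theta_n$, inequality \eqref{eq:m1} then gives $\|S\|\lesssim n$, and \eqref{eq:m2} gives $\|\theta\|^2\lesssim\log n$. Now \eqref{eq:small} and Lemma \ref{lem:comp}(b) prove the claim.

(b) Put $w_n=n^\gamma$ and $\tau_n=nw_n^L$. The first entry of the minimum in \eqref{eq:lambda} balances $w_n$ against $n\tau_n^{-2\beta/(1+2\alpha)}$. The second balances $\tau_n^{1/(1+2\alpha)}$ against the same quantity. Therefore
\begin{equation}\label{eq:bal}
\zeta_n\lesssim n\tau_n^{-2\beta/(1+2\alpha)}\asymp w_n+\tau_n^{1/(1+2\alpha)}.
\end{equation}
Fix an adequate model, a point $\theta\in\Theta_n$ and a unit vector $a\in\mathcal U_0$. Put $\tau_a=\|U\trans a\|^2\|\Omega\|$. For $\Sigma\succ0$, the Cauchy--Schwarz inequality gives $x\trans\Sigma^{-1}x\ge(v\trans x)^2/(v\trans\Sigma v)$. Apply it with $\Sigma=I+\kappa_jS$, $x=\mu_{0j}$ and $v=a\otimes(\mu_{0j}a)$. Summing over $j$, and then keeping the terms with $\kappa_j\tau_a\le1$, gives
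\[
b\ge\sum_j\frac{\|\mu_{0j}a\|^2}{1+\kappa_j\tau_a}\gtrsim n(1+\tau_a)^{-2\beta/(1+2\alpha)}.
\]
By \eqref{eq:m1} and \eqref{eq:bal}, $\tau_a\gtrsim\tau_n$ for every such $a$. That is,
\begin{equation}\label{eq:low}
\|R\|^2W\succeq cw_n^LI .
\end{equation}
In particular $w=\|\theta\|^2\gtrsim w_n$, so \eqref{eq:large} applies. Using \eqref{eq:m1} and \eqref{eq:bal} again,
\[
w+(nw^L)^{1/(1+2\alpha)}\lesssim w_n+(nw_n^L)^{1/(1+2\alpha)},
\]
which forces $w\lesssim w_n$. Thus $\|R\|^2\asymp w_n^{L-1}$, and by \eqref{eq:low} all eigenvalues of $W$ are of order $w_n$. Hence
\[
g\asymp w_n^\rho(nw_n^{L-1})^{-q}=n^{-\lambda}
\]
on $\Theta_n$, in every adequate model. The two parts of Lemma \ref{lem:comp} give \eqref{eq:bf}.
\end{proof}

\subsubsection*{Proofs of Theorem \ref{thm3} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may assume $\max_{j\le n}\|Z_j\|_F^2\le K\log n$. Since $\sum_j\kappa_j^\varepsilon<\infty$ for every $\varepsilon>0$, we have $\delta(n^5)=n^{o(1)}$.

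Fix an adequate model, a point $\theta\in\Theta_n$ and a unit vector $a\in\mathcal U_0$. Some unit eigenvector $u$ of $UU\trans$ has $(a\trans u)^2\ge1/d$. Let $\sigma^2$ be its eigenvalue. We show that $\sigma^2\ge n^{1-o(1)}$.

We have $\sum_j\|\mu_{0j}u\|^2\ge cn$. Hence some unit eigenvector $v$ of $\Omega$ satisfies
\[
\sum_j(v\trans\mu_{0j}u)^2\ge cn .
\]
Let $\tau\le n^5$ be the eigenvalue of $S$ at $u\otimes v$. Then $cn/(1+\kappa_1\tau)\le b=o(n)$, so $\tau\to\infty$. Let $J$ be the largest index with $\kappa_J\tau\ge1$. Then $J\to\infty$, and $\kappa_J\ge n^{-5}$ gives $J=n^{o(1)}$. Moreover,
\[
\kappa_{J+K_0}=\kappa_J^{1+o(1)}\ge n^{-o(1)}\kappa_J .
\]
Apply \eqref{eq:rough} with $x=Nv$, and use the bound on the $Z_j$. There is an index $j\in\{J+1,\ldots,J+K_0\}$ with
\[
(v\trans T_ju)^2\ge n^{1-o(1)},\qquad n^{-o(1)}\le\kappa_j\tau<1 .
\]

Obtain $\theta'$ from $\theta$ by replacing $U$ with $(I+uu\trans)U$. This adds $3\sigma^2uu\trans$ to $UU\trans$ and $3\sigma^2$ to $\|\theta\|^2$, so $\|\theta'\|^2\le4\|\theta\|^2\le n$. The product eigenbasis of $S$ is preserved, no eigenvalue decreases, and $\tau$ becomes $4\tau$. For $x\le1$ we have $h(4x)-h(x)\ge3x/10$. By \eqref{eq:f},
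\[
K_1\log n\ge\Lambda(\theta')-\Lambda(\theta)\ge n^{1-o(1)}-n^{o(1)}-\tfrac32\sigma^2 .
\]
Thus $\sigma^2\ge n^{1-o(1)}$, as claimed.

It follows that $a\trans UU\trans a\ge\sigma^2/d\ge n^{1-o(1)}$ for every unit $a\in\mathcal U_0$. Since $\|\theta\|^2\le n$, both $\|\theta\|^2$ and all eigenvalues of $W$ equal $n^{1-o(1)}$. By \eqref{eq:large}, $g=n^{\rho-Lq+o(1)}$ on $\Theta_n$. Lemma \ref{lem:comp} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The eigenfunctions of the kernel are the Fourier basis. The eigenvalue at frequency $l$ is $e^{-z}I_l(z)$, where $I_l$ is the modified Bessel function. These numbers decrease in $l$, and $I_l(z)\sim(z/2)^l/l!$. So Assumption \ref{as2} holds and the prior has smoothness $\infty$. By Theorems \ref{thm1}(a) and \ref{thm3}, it suffices to verify \eqref{eq:rough}.

The curves $\phi=\sum_j(x\trans C_{0j}u)\psi_j$ lie in a fixed finite-dimensional space of centered piecewise polynomials. Let their degrees be less than $a$, and let their breakpoints on the circle be $t_1,\ldots,t_G$. Repeated integration by parts shows that the complex Fourier coefficients satisfy
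\[
\xi_l:=l^a\widehat\phi(l)=\sum_{v=1}^GP_v(l)e^{-2\pi\mathrm{i}lt_v},\qquad l\ge1,
\]
with polynomials $P_v$ of degree less than $a$. Hence $(\xi_l)$ obeys a linear recurrence of order $H=aG$. This recurrence does not depend on $\phi$, and its characteristic roots have modulus one.

The vector $(\xi_1,\ldots,\xi_H)$ determines the real centered function $\phi$, so its norm is at least $c\|\phi\|_{L^2}$. Powers of the inverse companion matrix grow at most polynomially. Running the recurrence backwards therefore gives
\[
\|\phi\|_{L^2}\le Kl^H\|(\xi_{l+1},\ldots,\xi_{l+H})\|,\qquad l\ge1 .
\]
Thus the frequencies $l+1,\ldots,l+H$ carry at least a fraction $cl^{-2H-2a}$ of $\|\phi\|_{L^2}^2$. This gives \eqref{eq:rough} for sufficiently large $K_0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm4}}

\begin{proof}
Let $\eta$ collect the entries of $V$ and $B$ that occur in the model. Put $\Lambda(U,\eta)=\log f(S)-\|\eta\|^2/2$. Let $\Lambda_k^*$ be its maximum over orthonormal $U\in\R^{d\times k}$ and $\|\eta\|^2\le n$.

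The first part of the proof of Lemma \ref{lem:mode} applies with two changes. The reference point has $w=1$ and an orthonormal $U$ whose range contains $\mathcal U_0$. Lebesgue measure for $U$ is replaced by the uniform measure, which gives mass at least $\varepsilon^K$ to balls of small radius $\varepsilon$. It follows that inadequate models are negligible, and that adequate models satisfy
\[
\log M_k=\Lambda_k^*+O(\log n)\ge\log\ell_0-o(n).
\]

Let $k>\rho$, and let $(U,\eta)$ attain $\Lambda_k^*$. We claim that $\|\Omega\|=\|S\|\ge n^{1/4}$. For $L=1$ this is clear. For $L\ge2$, the vector $\eta$ has the least norm among all factorizations of $R$, so $\|\eta\|^2\le K\|R\|^{2/(L-1)}$. If $\|S\|<n^{1/4}$, then $\eta$ is bounded. Doubling $\eta$ multiplies $S$ by $4^{L-1}$, and the calculation used for \eqref{eq:m3} shows that this increases $\Lambda$. That contradiction proves the claim.

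The range of $U$ meets $\mathcal U_0^\perp$ in dimension at least $k-\rho$. Choose an orthonormal basis $u_1,\ldots,u_k$ of this range with $u_i\perp\mathcal U_0$ for $i>\rho$. By \eqref{eq:f},
\[
\log f(S)=\sum_{i=1}^k\log f(u_iu_i\trans\otimes\Omega).
\]
For $i>\rho$ we have $T_ju_i=Z_ju_i$. By \eqref{eq:Q}, each such term is at most $-c\,\delta(\|\Omega\|)+K\log n$. Deleting these $u_i$ leaves a point of the model with $r_y=\rho$. Therefore
\[
\log(M_k/M_\rho)\le\Lambda_k^*-\Lambda_\rho^*+K\log n\le-c\,\delta(n^{1/4})+K\log n .
\]
Infinitely many $\kappa_j$ are positive, so $\delta(n^{1/4})/\log n\to\infty$. This proves the theorem.
\end{proof}

\end{document}
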